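# Random Fourier Features Are Optimal Among All Feature Maps for Kernels and Their Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features (RFF) approximate a shift-invariant kernel and its derivatives to accuracy $\epsilon$ on a ball of radius $R$ in $\mathbb R^d$ with $O(\epsilon^{-2}d\ln R)$ features. The optimality statements attached to this guarantee concern independently sampled frequencies, and leave open whether another feature map could be shorter. We prove lower bounds for arbitrary feature maps, with no logarithmic loss. For band-limited kernels, the minimax number of features is $\Theta(\epsilon^{-2}d\ln R)$, in every dimension and for derivatives of any fixed order. This holds once $R$ exceeds a polynomial in $d$ and $R^d$ exceeds a quasi-polynomial in $1/\epsilon$. For the Gaussian kernel on a ball of fixed radius, the optimal number is $\Theta(d/\epsilon^2)$ for small $\epsilon\ge d^{-1/2}$. RFF attain both rates.

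## 1 INTRODUCTION

Kernel methods extend to tasks whose loss involves derivatives of the unknown function, such as Hermite learning, nonlinear variable selection and score matching. If the derivatives are indexed by $I\subset\mathbb N^d$, the task reduces to a finite-dimensional problem whose coefficients are $\partial^{\mathbf p,\mathbf q}k(\mathbf x_i,\mathbf x_j)$, $\mathbf p,\mathbf q\in I$ [22]. To solve it at scale one replaces the kernel $k$ by an explicit feature map $\varphi:\mathbb R^d\to\mathbb R^m$:
$$\partial^{\mathbf p,\mathbf q}k(\mathbf x,\mathbf y)\approx\langle\partial^{\mathbf p}\varphi(\mathbf x),\partial^{\mathbf q}\varphi(\mathbf y)\rangle .$$
The cost is then governed by $m$. RFF [18] build $\varphi$ by sampling frequencies. Their competitors include quadrature, quasi-Monte Carlo, Nyström features, sketches and learned maps. The following is known about the uniform error.

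- **Upper bounds.** Sriperumbudur and Szabó [19] showed that $O(\epsilon^{-2}d\ln R)$ RFF suffice for kernel values. Szabó and Sriperumbudur [20] proved the same for derivatives under a Bernstein condition, and asked about the optimality of RFF in tasks with derivatives. Their condition was relaxed in [5].
- **Lower bounds for sampled frequencies.** The admissible growth of the domain is optimal for the empirical characteristic function [7]. Lower bounds for RFF under other error criteria appear in [3, 6]. These results do not constrain other feature maps.
- **Lower bounds for arbitrary maps.** Alon's rank bound [1], applied to well-separated points, gives $\Omega(\epsilon^{-2}d\ln R/\ln(1/\epsilon))$ for the Gaussian kernel on large balls. See [15] for a recent use of this argument. It leaves room for an unbounded improvement over RFF.
- **Dimension reduction.** The same logarithm was removed from the Johnson–Lindenstrauss lower bound in [11, 2]; see also [9]. Those proofs count Gram matrices in a very large family. They do not apply to a prescribed kernel, and their hard instances are not shift-invariant.

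Our **contribution** is to show that no feature map improves on RFF by more than a constant factor in two settings: in the minimax sense on growing domains, and for each individual kernel of Gaussian type in high dimension.

Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them.

## 2 PROBLEM FORMULATION

**Notations:** $\mathcal B_R$ is the Euclidean ball of radius $R$ in $\mathbb R^d$. For $\mathbf p\in\mathbb N^d$ we write $|\mathbf p|=\sum_lp_l$ and $\omega^{\mathbf p}=\prod_l\omega_l^{p_l}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm, and $\preceq$ the positive semidefinite order. Inner products of matrices are entrywise. The positive constants $c,C$ may change from line to line.

Let $k(\mathbf x,\mathbf y)=\int\cos\langle\omega,\mathbf x-\mathbf y\rangle\,\mathrm d\Lambda(\omega)$, where $\Lambda$ is a probability measure. RFF draw $\omega_1,\dots,\omega_m$ independently from $\Lambda$ and use the $2m$ features $m^{-1/2}\cos\langle\omega_l,\cdot\rangle$ and $m^{-1/2}\sin\langle\omega_l,\cdot\rangle$.

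Fix $r\in\mathbb N$ and a nonempty set $I\subseteq\{\mathbf p:|\mathbf p|\le r\}$. Kernel values correspond to $I=\{\mathbf 0\}$. Let $m(k,I,R,\epsilon)$ be the least $m\ge1$ for which some $\varphi:\mathbb R^d\to\mathbb R^m$, having the derivatives indexed by $I$, satisfies
$$\max_{\mathbf p,\mathbf q\in I}\ \sup_{\mathbf x,\mathbf y\in\mathcal B_R}\big|\partial^{\mathbf p,\mathbf q}k(\mathbf x,\mathbf y)-\langle\partial^{\mathbf p}\varphi(\mathbf x),\partial^{\mathbf q}\varphi(\mathbf y)\rangle\big|\le\epsilon .$$
Nothing else is assumed about $\varphi$, and it may depend on all the parameters. Our **goal** is to determine the order of $m(k,I,R,\epsilon)$.

## 3 MAIN RESULTS

Let $\mathcal K_d$ be the class of kernels whose spectral measure $\Lambda$ is supported in $\mathcal B_1$.

**Theorem 1 (Minimax optimality on growing domains).** *There are $c,C>0$ depending only on $r$ with the following property. Let $d\ge1$, $R\ge Cd^3$, $D=d\ln R$ and $\exp(-c\sqrt{D/\ln D})\le\epsilon\le c$. Then*
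$$c\,\frac{d\ln R}{\epsilon^2}\le\sup_{k\in\mathcal K_d}m(k,I,R,\epsilon)\le C\,\frac{d\ln R}{\epsilon^2}.$$

**Theorem 2 (Optimality for the Gaussian kernel and its mixtures).** *Let $k(\mathbf x,\mathbf y)=\int e^{-s\|\mathbf x-\mathbf y\|^2/2}\,\mathrm d\nu(s)$, where $\nu$ is a probability measure on $(0,\infty)$ with all moments finite. There are $c,C>0$ depending only on $r$ and $\nu$ such that, for all $d\ge1$ and $0<\epsilon\le c$,*
$$c\min\Big(\frac d{\epsilon^2},\,d^2\Big)\le m(k,I,1,\epsilon)\le C\,\frac d{\epsilon^2}.$$

In both theorems RFF attain the upper bound with probability at least $1/2$.

**Remarks.**

- **Growth of the domain:** For fixed $d$, Theorem 1 shows that the error $\sqrt{\ln R/m}$ obtained in [19, 20] is minimax optimal among all feature maps whenever $\exp(C\ln^2m\,\ln\ln m)\le R\le e^{cm}$. The hard kernels are explicit.
- **Kernels covered:** Theorem 2 includes the Gaussian, rational quadratic and inverse multiquadric kernels. Any fixed radius is obtained by rescaling $\nu$.
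- **An explicit Johnson–Lindenstrauss instance:** A map that fixes $0$ and has distortion $1+\epsilon$ preserves inner products of unit vectors up to $O(\epsilon)$. Hence Proposition 1 below, with $n=s^2$, exhibits a specific $N$-point set that needs dimension $\Omega(\epsilon^{-2}\ln N)$ for all $e^{-c\sqrt{\ln N}}\le\epsilon\le c$.
- **What remains open:** We do not settle the factor $\ln R$ for the Gaussian kernel itself, nor accuracies below the stated ranges. The lower bounds use a diagonal pair $\mathbf p=\mathbf q$, so they do not cover indefinite low-rank approximations.
- **Difficulty:** A rank argument shows that the root mean square error is at least of order $m^{-1/2}$. We must find exceptional pairs of points where it is larger by a factor $\sqrt n$, with $n\asymp d\ln R$ or $n\asymp d$. We do so by coupling two random points through a matrix built from $\varphi$. This works well on the bilinear part of $\varphi$, but separating that part with a polynomial filter costs powers of $\ln(1/\epsilon)$. Proposition 1 avoids the loss with a kernel that forces $\varphi$ to be almost bilinear. For the Gaussian kernel the higher-order parts are not small, and Proposition 2 instead finds a location and scale at which the Hessian of $\varphi$ is almost constant.

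## 4 PROOFS

For a kernel $K$ on a finite set, let $\dim_\epsilon K$ be the least $m\ge1$ for which some $\mathbb R^m$-valued $\varphi$ satisfies $|\langle\varphi(u),\varphi(u')\rangle-K(u,u')|\le\epsilon$ for all $u,u'$. The lower bounds come from two discrete statements.

Identify a quadratic form $q(z)=\sum_{l\le l'}q_{ll'}z_lz_{l'}$ on $\mathbb F_2^s$ with the sign vector $x=((-1)^{q(z)})_{z\ne0}$, of length $M=2^s-1$. Let $\Xi_s$ be the set of these vectors. This is a version of the short code of [4].

**Proposition 1.** *On $\Xi_s\times\{\pm1\}^n$ let $K((x,g),(y,g'))=\langle x,y\rangle\langle g,g'\rangle/(Mn)$. There is an absolute $c>0$ such that $\dim_\epsilon K\ge cn/\epsilon^2$ whenever $2^{-s/32}\le\epsilon\le c$ and $\epsilon\ln(1/\epsilon)\le cs^2/n$.*

**Proposition 2.** *Let $\psi(t)=\sum_lb_lt^l$ with $b_l\ge0$, $b_2>0$, $\psi(1)\le1$ and $\psi'(1)<\infty$. On $\{\pm1\}^{2n}$ let $K(u,u')=\psi(\langle u,u'\rangle/2n)$. There is $c=c(\psi)>0$ such that $\dim_\epsilon K\ge c\min(n/\epsilon^2,n^2)$ for all $0<\epsilon\le c$.*

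The proofs are arranged as follows.

1. We turn a tensor into a matrix-valued function that can serve as a cross-covariance (Section 4.1).
2. We prove the two propositions (Sections 4.2 and 4.3).
3. We transfer them to $\mathbb R^d$ and prove the upper bounds (Section 4.4).

### 4.1 Tensors and the basic construction

**Notations:** Consider a tensor $V=(V_{ia,jb})$ with $i,j\le M$ and $a,b\le n$. We view it both as a matrix on $\mathbb R^M\otimes\mathbb R^n$ and as a family of $n\times n$ blocks $V_{ij}$. The partial trace over the $l$-th factor is $\operatorname{tr}_l$.

We write $\|V\|_{[ib]}$ for the operator norm of $V$ arranged with row index $(i,b)$ and the remaining indices as column index, and similarly for other sets of indices. Put
$$\|V\|_\square=\max\big(\|V\|_{[a]},\|V\|_{[b]},\|V\|_{[ia]},\|V\|_{[ib]}\big).$$
These four numbers are the norms of the block row, the block column, and the block matrices $(V_{ij})_{i,j}$ and $(V_{ij})_{j,i}$. For a singly indexed family, $\|(\Gamma_i)\|_{rc}$ is the larger of the norms of its block row and block column.

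We use two elementary facts. First, factoring the sum into a block row times a block column gives
$$\Big\|\sum_lA_l\otimes B_l\Big\|\le\Big\|\sum_lA_lA_l^T\Big\|^{1/2}\Big\|\sum_lB_l^TB_l\Big\|^{1/2}.\tag{1}$$
Second, let $Q\succeq0$, let $P$ be the projection onto its range, and let $\Pi=\Pi_1\otimes\Pi_2$ be a product of orthogonal projections. Then
$$\operatorname{tr}(\Pi P\Pi Q)\ge\frac{(\operatorname{tr}\Pi Q)^2}{\operatorname{tr}Q},\qquad \operatorname{tr}_2(\Pi P\Pi)\preceq\Pi_1(\operatorname{tr}_2P)\Pi_1,\tag{2}$$
and likewise for $\operatorname{tr}_1$. The first inequality is Cauchy–Schwarz for $P\Pi Q^{1/2}$ and $Q^{1/2}$.

Given a real tensor $W$ with $\|W\|_\square\le1$, define
$$\mathbf W_{ij}=\begin{pmatrix}0&W_{ij}\\W_{ij}^T&0\end{pmatrix},\qquad \mathbf S(x,y)=\sum_{i,j}x_iy_j\mathbf W_{ij}.$$
Note that $\|\mathbf W\|_\square\le1$.

**Lemma 1.** *Let $x,y$ be independent, and either both standard Gaussian or both uniform sign vectors. Let $p(x,y)$ be a vector-valued polynomial of degree at most $3$, and let $\|(\Gamma_i)\|_{rc}\le1$. Then $\|\mathbf Sp\|_{L^2}$ and $\|\sum_ix_i\Gamma_ip\|_{L^2}$ are at most $C\|p\|_{L^2}$.*

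*Proof.* In the Hermite or Walsh basis, multiplication by $x_i$ equals $\partial_i+\partial_i^*$. On polynomials of bounded degree, the maps $p\mapsto(\partial_ip)_i$ and $(p_i)_i\mapsto\sum_i\partial_i^*p_i$ have norms bounded in terms of the degree alone. The same holds for $y$. Expanding $x_iy_j$ splits $\mathbf S$ into four terms. Each is a composition of such maps with one of the four arrangements of $\mathbf W$. Similarly, $\sum_ix_i\Gamma_i$ splits into a row term and a column term. ∎

The next construction is a resolvent version of the truncation behind the noncommutative Khintchine inequality [14, 8]. Let $0<\theta\le1$, and let $\Delta(x,y)\succeq0$ be a real $2n\times 2n$ matrix. Put
$$\mathsf T=\theta^2\Delta-\mathrm i\theta\mathbf S,\qquad \mathsf R=(\mathrm{Id}+\mathsf T)^{-1},\qquad Z=\text{the upper right block of }\operatorname{Im}\mathsf R .$$
With $A=\mathrm{Id}+\theta^2\Delta$ we have
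$$\mathsf R=A^{-1/2}\Omega A^{-1/2},\qquad\Omega=(\mathrm{Id}-\mathrm i\theta A^{-1/2}\mathbf SA^{-1/2})^{-1}.\tag{3}$$
Therefore $\|\Omega\|\le1$, $\|\mathsf R\|\le1$ and $\|Z\|\le1/2$.

**Lemma 2.** *Let $x,y$ be independent, centred and of identity covariance. Suppose that $\|\mathsf Tp\|_{L^2}\le C\theta\|p\|_{L^2}$ for every $p$ of degree at most one in each of $x$ and $y$. Then*
$$\big\|(\mathbb E\,x_iy_jZ)_{ij}-\theta W\big\|_\square\le C^2\theta^2 .$$

*Proof.* We have $\mathsf R=\mathrm{Id}-\mathsf T+\mathsf{TRT}$. So the difference is a corner of the imaginary part of $(\mathbb E\,x_iy_j\mathsf{TRT})_{ij}$. In each of the four arrangements, the form defined by this tensor is $\mathbb E\langle\mathsf T^*p,\mathsf{RT}p'\rangle$, where the $L^2$ norms of $p,p'$ equal the norms of the test vectors. For example, in the arrangement $[ia]$ one takes $p=\sum_ix_i\alpha_i$ and $p'=\sum_jy_j\beta_j$. Since $\mathsf T^*=\overline{\mathsf T}$, Cauchy–Schwarz gives the claim. ∎

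### 4.2 Proof of Proposition 1

Let $\varphi$ be $\mathbb R^m$-valued with error at most $\epsilon$. We may assume $m\le n/\epsilon^2$, and by adding zero coordinates also $m\ge n$. Since $\epsilon$ is small, it suffices to prove $\sqrt{n/m}\le C\epsilon$.

The characters of the group of quadratic forms are $\chi_B(q)=(-1)^{\sum_{l\le l'}B_{ll'}q_{ll'}}$, where $B$ is a symmetric matrix over $\mathbb F_2$. The coordinates of $x\in\Xi_s$ correspond to the matrices $zz^T$, $z\neq0$. These are exactly the symmetric matrices of rank one.

These coordinates are 4-wise independent. Indeed, suppose $\sum_lz_lz_l^T=0$ for between one and four distinct nonzero vectors. The diagonal gives $\sum_lz_l=0$. So there are three or four vectors, and the last is the sum of the others, which are linearly independent. The sum then equals $\sum_{l\ne l'}z_lz_{l'}^T$ over these independent vectors, and this is nonzero.

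**Step 1: $\varphi$ is almost bilinear.** Let $w_{B,T}$ be the squared norm of the Fourier coefficient of $\varphi$ at $\chi_B\prod_{a\in T}g_a$. Adding to $q$ a product $\ell\ell'$ of two independent uniform linear forms multiplies $\chi_B$, on average, by $\mathbb E(-1)^{\ell^TB\ell'}=2^{-\operatorname{rank}B}$. Add $h$ independent such products to $q$, and replace $g$ by a $\rho$-correlated copy. Testing the error on the resulting pair of points gives
$$\Big|\sum_{B,T}w_{B,T}\,2^{-h\operatorname{rank}B}\rho^{|T|}-2^{-h}\rho\Big|\le\epsilon .$$
The cases $\rho=1$, $h\in\{0,1,2\}$ yield $\sum w_{B,T}(2^{-\operatorname{rank}B}-\frac12)^2\le\frac94\epsilon$. The cases $h=0$, $\rho\in\{1,\frac12,\frac14\}$ yield the same with $|T|$ in place of $\operatorname{rank}B$. Every nonzero square here is at least $1/16$. Hence, for some matrix $H$,
$$\varphi(x,g)=H(x\otimes g)+\varphi_\perp(x,g),\qquad\mathbb E\|\varphi_\perp\|^2\le72\epsilon.\tag{4}$$
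The matrix $Q=H^TH$ has rank at most $m$ and trace $1+O(\epsilon)$.

**Step 2: testing $Q$.** For any $n\times n$ matrix $Z$ with $\|Z\|\le1$, uniform sign vectors $g,g'$ can be coupled so that $\mathbb E\,gg'^T=Z/2$. Following Krivine [10], take the signs of two standard Gaussian vectors with cross-covariance $(\sin(\pi Z_{ab}/4))_{ab}$. This matrix has norm at most $\sinh(\pi/4)<1$, because entrywise products of contractions are contractions.

Now let $x,y$ be independent and uniform on $\Xi_s$. Given them, couple $g,g'$ through an arbitrary contraction $Z(x,y)$. Since $\mathbb E|\langle x,y\rangle|/M\le M^{-1/2}\le\epsilon$, we have $|\mathbb E\langle\varphi(x,g),\varphi(y,g')\rangle|\le2\epsilon$.

Moreover, $x$ is independent of $(y,g')$. So two copies of $(x,g)$ that are conditionally independent given $(y,g')$ have independent first components. Testing the error on these two copies gives
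$$\mathbb E\big\|\mathbb E[\varphi(x,g)\mid y,g']\big\|^2\le2\epsilon .$$
By (4), it follows that $|\mathbb E\langle\varphi(x,g),\varphi_\perp(y,g')\rangle|\le12\epsilon$. The same holds with the two points exchanged. Expanding $\varphi-\varphi_\perp$ at both points, we obtain
$$\tfrac12\big|\big\langle(\mathbb E\,x_iy_jZ)_{ij},\,Q\big\rangle\big|\le98\epsilon.\tag{5}$$

Let $W$ maximize $\langle W,Q\rangle$ subject to $\|W\|_\square\le1$. Take $Z$ from Section 4.1 with $\Delta=0$. The hypothesis of Lemma 2 involves only moments of order at most four in each of $x$ and $y$, so it follows from Lemma 1. Lemma 2 and (5) give $(\theta-C\theta^2)\langle W,Q\rangle\le C\epsilon$. Choosing $\theta$ to be a small constant, we conclude that
$$\langle W,Q\rangle\le C\epsilon\quad\text{whenever }\|W\|_\square\le1.\tag{6}$$

**Step 3: $Q$ is spread out.** Let $\Pi_1$ and $\Pi_2$ be projections of coranks $\kappa\le n/\epsilon$ and at most $n/16$, respectively. We claim that
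$$\operatorname{tr}((\Pi_1\otimes\Pi_2)Q)\ge1/2.\tag{7}$$
For the second factor, take $y=x$ and $Z=\Pi_2^\perp$. Then (4) gives $\operatorname{tr}((\mathrm{Id}\otimes\Pi_2^\perp)Q)\le\frac1{16}+C\sqrt\epsilon$.

For the first factor, put $w=\operatorname{tr}((\Pi_1^\perp\otimes\mathrm{Id})Q)$. We use tensor powers as in [21, 1]. Regard $\phi(x)=\varphi(x,\cdot)$ as an element of $L^2(\{\pm1\}^n;\mathbb R^m)$. Then $\langle\phi(x),\phi(y)\rangle$ is within $\epsilon$ of $\langle x,y\rangle/M$.

The squared bias $(\mathbb E_z(-1)^{q(z)})^2$ is at most $2^{-\varrho}$, where $\varrho$ is the rank of the polar form of $q$. If the bias exceeds $\epsilon$ in absolute value, then $\varrho\le s/16$. At most $2^{s^2/8}$ of the $2^{s(s-1)/2}$ polar forms have such a rank. Hence, for independent $x$ and $y$, we have $|\langle x,y\rangle|/M\le3\epsilon$ outside an event of probability at most $2^{-s^2/4}$. With $t=\lfloor s^2/(8\log_2(1/\epsilon))\rfloor\ge1$, this gives
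$$\|\mathbb E\,\phi^{\otimes2t}\|^2=\mathbb E\langle\phi(x),\phi(y)\rangle^{2t}\le(4\epsilon)^{2t}+4^t2^{-s^2/4}\le(5\epsilon)^{2t}.$$

Let $\phi_0$ be the projection of $\phi$ onto the span of the vectors $\mathbb E\langle e,x\rangle\phi(x)$, $e\in\operatorname{range}\Pi_1^\perp$. This span has dimension at most $\kappa$. Bessel's inequality gives $\mathbb E\|\phi_0\|^2\ge w$. The second-moment matrix of $\phi_0^{\otimes t}$ therefore has trace at least $w^t$, and its rank is at most $\binom{\kappa+t}t\le(e(1+\kappa/t))^t$. Its Hilbert–Schmidt norm is at most $\|\mathbb E\,\phi^{\otimes2t}\|$. Consequently
$$w^2\le25e\,\epsilon^2(1+\kappa/t)\le C\epsilon^2+C\epsilon\ln(1/\epsilon)\,n/s^2 .$$
This is small by assumption, and (7) follows.

**Step 4: using the rank.** Let $P$ project onto the range of $Q$, so that $\operatorname{tr}P\le m$. Put $\gamma=\sqrt{n/m}$. Let $\Pi_1$ be the spectral projection of $\operatorname{tr}_2P$ onto $[0,1/\gamma]$, and let $\Pi_2$ be that of $\operatorname{tr}_1P$ onto $[0,16/\gamma^2]$. Their coranks are at most $\sqrt{mn}\le n/\epsilon$ and $n/16$.

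Take $W=\frac\gamma4\Pi P\Pi$. Clearly $\|W\|_{[ia]}\le1$. Since $W^2\preceq\frac{\gamma^2}{16}\Pi P\Pi$, (2) gives $\|W\|_{[a]}=\|W\|_{[b]}\le1$. Finally, write $W_{ia,jb}=\sum_lA_l(i,a)A_l(j,b)$. Then (1) and (2) give
$$\|W\|_{[ib]}=\Big\|\sum_lA_l\otimes A_l^T\Big\|\le\|\operatorname{tr}_2W\|\le1 .$$
By (2) and (7), $\langle W,Q\rangle\ge c\gamma$. Now (6) gives $\gamma\le C\epsilon$. ∎

### 4.3 Proof of Proposition 2

Here $M=n$, constants may depend on $\psi$, and $G,G'$ denote independent standard Gaussian vectors in $\mathbb R^{2n}$. The claim is trivial for bounded $n$. By monotonicity and by adding zero coordinates, we may assume $\epsilon\ge n^{-1/2}$ and $m\ge n$. It again suffices to show $\sqrt{n/m}\le C\epsilon$.

For $v\in\mathbb R^{2n}$ let $f(v)=\mathbb E\,\varphi(u)$, where the signs $u_l$ are independent with means $\sin v_l$. Then $f$ is a trigonometric polynomial with $\|f\|^2\le2$. Since $\psi$ is Lipschitz and $n^{-1/2}\le\epsilon$,
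$$\Big|\langle f(v),f(v')\rangle-\psi\Big(\frac{\langle\sin v,\sin v'\rangle}{2n}\Big)\Big|\le C\epsilon\quad\text{for all }v,v'.\tag{8}$$
Write $v=(x,g)$ with $x,g\in\mathbb R^n$. Let $\mathcal Hf(v)$ be the $m\times n^2$ matrix with columns $\partial_{x_i}\partial_{g_a}f(v)$.

**Step 1: a norm for Hessians.** Let $\mathcal A$ be the convex set of matrices $B\succeq0$ on $\mathbb R^n\otimes\mathbb R^n$ for which $B$, $\operatorname{tr}_1B$ and $\operatorname{tr}_2B$ all have norm at most one. Define
$$\mathcal N(Q)=\max_{B\in\mathcal A}\operatorname{tr}(B^{1/2}Q),\qquad|||H|||=\mathcal N(H^TH)^{1/2}=\max_{B\in\mathcal A}\|HB^{1/4}\|_{HS}.$$
The function $\mathcal N$ is convex and monotone. The norm $|||\cdot|||$ is invariant under exchanging the two tensor factors.

Let $B_1,B_2\in\mathcal A$ and $\alpha^2+\beta^2=1$. By operator monotonicity, $(\alpha^2B_1+\beta^2B_2)^{1/2}$ dominates both $\alpha B_1^{1/2}$ and $\beta B_2^{1/2}$. Hence $\mathcal N(Q_1+Q_2)^2\ge\mathcal N(Q_1)^2+\mathcal N(Q_2)^2$ for $Q_1,Q_2\succeq0$. Together with convexity, this gives the Clarkson-type inequality
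$$\tfrac12\big(|||H_1+H_2|||^4+|||H_1-H_2|||^4\big)\ge\mathcal N(H_1^TH_1+H_2^TH_2)^2\ge|||H_1|||^4+|||H_2|||^4 .$$
For a random matrix $H$, apply it to $(H\pm\mathbb EH)/2$ and use Jensen's inequality:
$$\mathbb E|||H-\mathbb EH|||^4\le8\big(\mathbb E|||H|||^4-|||\mathbb EH|||^4\big).\tag{9}$$
We also record a consequence of the singular value decomposition of $V$:
$$|\langle V,H^T\tilde H\rangle|^2\le\operatorname{tr}\big((VV^T)^{1/2}H^TH\big)\operatorname{tr}\big((V^TV)^{1/2}\tilde H^T\tilde H\big).\tag{10}$$

**Step 2: low rank makes this norm large.** Let $H_0=\mathbb E\,\mathcal Hf(G)$ and $Q=H_0^TH_0$. The columns of $H_0$ are Hermite coefficients of $f$, so $\operatorname{tr}Q\le2$. Let $P$ project onto the range of $Q$. Let $\Pi_1,\Pi_2$ be the spectral projections of $\operatorname{tr}_2P$ and $\operatorname{tr}_1P$ onto $[0,2m/n]$. Both have rank at least $n/2$.

Average (8) over standard Gaussian $v,v'$ with cross-covariance $\operatorname{diag}(\sigma_1\rho\Pi_1,\sigma_2\rho\Pi_2)$. Then multiply by $\sigma_1\sigma_2$ and average over $\sigma_1,\sigma_2=\pm1$. By the Hermite expansion, the first term of (8) contributes at most $\rho^2\operatorname{tr}(\Pi Q)+2\rho^4$.

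In the second term, the argument of $\psi$ has variance at most $2/n$, by the Gaussian Poincaré inequality. Its mean is $\sigma_1t_1+\sigma_2t_2$, where
$$t_l=\frac1{2en}\sum_i\sinh(\rho(\Pi_l)_{ii})\ge\frac\rho{4e}.$$
As all $b_l\ge0$, this term contributes at least $2b_2t_1t_2-C\epsilon\ge b_2\rho^2/60-C\epsilon$. Taking $\rho^2=b_2/240$ gives $\operatorname{tr}\Pi Q\ge c$ for small $\epsilon$.

By (2), the matrix $B=\frac n{2m}\Pi P\Pi$ lies in $\mathcal A$. Also $B^{1/2}\succeq\sqrt{n/(2m)}\,\Pi P\Pi$. Using (2) again,
$$|||H_0|||^2\ge c\sqrt{n/m}.\tag{11}$$

**Step 3: a place where the Hessian is almost constant.** We use a stopping argument of the kind familiar from martingales in uniformly convex spaces [16]. Fix $0<\eta<1$. For $l\geq0$ put
$$\tau_l=\frac1{l+1},\qquad H_l(z)=\mathbb E\,\mathcal Hf(z+\sqrt{\tau_l}\,G),\qquad \mu_l=\max_z|||H_l(z)|||.$$
The sequence $\mu_l$ is bounded and $\mu_0>0$. So there is a first $l$ with $\mu_{l+1}^4\le(1+\eta)\mu_l^4$. Let $z_0$ attain $\mu_l$. Put $\lambda^2=(\tau_l-\tau_{l+1})/2$ and
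$$F(v)=\mathbb Ef\big(z_0+\lambda v+\sqrt{\tau_{l+1}+\lambda^2}\,G\big),\qquad\bar H=\lambda^2H_l(z_0),\qquad h=|||\bar H|||^2 .$$
The minimality of $l$ and (11) give
$$h\ge\frac{(1+\eta)^{l/2}}{4(l+2)^4}\,\mu_0^2\ge c_\eta\sqrt{n/m}.\tag{12}$$

Let $\hat H(v)=\lambda^2H_{l+1}(z_0+\lambda v)-\bar H$. By (9), $\mathbb E|||\hat H(G+G')|||^4\le8\eta h^2$. Moreover,
$$\mathcal HF(v)-\bar H=\mathbb E\,\hat H(v+G'),\qquad \partial_e\mathcal HF(v)=\mathbb E\,G'_e\hat H(v+G')\quad(e\le2n).$$
Jensen's and Bessel's inequalities now give
$$\mathbb E|||\mathcal HF(G)-\bar H|||^2\le\sqrt{8\eta}\,h,\qquad\mathbb E\,\mathcal N\Big(\sum_e\partial_e\mathcal HF(G)^T\partial_e\mathcal HF(G)\Big)\le\sqrt{8\eta}\,h.\tag{13}$$

**Step 4: choosing the tensor.** Let $B$ attain $\mathcal N(\bar H^T\bar H)=h$, and put $W^0=B^{1/2}$. The four single-index norms of $W^0$ and its $[ia]$ norm are at most one. Its $[ib]$ norm may be large. We repair this by a splitting suggested by the weak monotonicity of quantum entropy; compare [13].

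Take a singular value decomposition $W^0_{ia,jb}=\sum_l\sigma_lA_l(i,b)B_l(j,a)$. Let $W'$ collect the terms with $\sigma_l\le1$, and let $W''$ collect the rest. The squared single-index norms of $W^0$ are the norms of
$$\sum_l\sigma_l^2A_lA_l^T,\quad\sum_l\sigma_l^2A_l^TA_l,\quad\sum_l\sigma_l^2B_lB_l^T,\quad\sum_l\sigma_l^2B_l^TB_l .$$
So the single-index norms of $W'$ and $W''$ are at most one too. In $W''$ we have $\sigma_l\le\sigma_l^2$. Applying (1) to $\sum_{\sigma_l>1}\sigma_lA_l\otimes B_l$ and to $\sum_{\sigma_l>1}\sigma_lA_l\otimes B_l^T$ gives $\|W''\|_{[ij]}\le1$ and $\|W''\|_{[ia]}\le1$. Hence $\|W'\|_{[ia]}\le2$, while $\|W'\|_{[ib]}\le1$ by construction.

If $\langle W',\bar H^T\bar H\rangle\ge h/2$, put $W=W'/2$ and $\tilde F=F$. Otherwise put $W_{ia,jb}=W''_{ia,bj}$ and $\tilde F(x,g)=F(g,x)$. Let $\bar H'=\mathbb E\,\mathcal H\tilde F(G)$. In both cases $|||\bar H'|||^2=h$, the pair $(\tilde F,\bar H')$ satisfies (13), and
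$$\|W\|_\square,\ \|W\|_{[i]},\ \|W\|_{[j]}\le1,\qquad\langle W,\bar H^T\bar H'\rangle\ge h/4.\tag{14}$$

**Step 5: a cross-covariance with controlled derivatives.** Let $x,y\in\mathbb R^n$ be independent standard Gaussian vectors. Let $\Gamma(x)=\sum_ix_i\Gamma_i$ be the block column $(\partial_{y_j}\mathbf S)_j$, and let $\Gamma'(y)$ be the block column $(\partial_{x_i}\mathbf S)_i$. By (14), for every unit vector $u$,
$$\|(\Gamma_i)\|_{rc}\le1,\qquad\|\Gamma(u)\|_{HS}^2=\mathbb E_y\|\mathbf S(u,y)\|_{HS}^2\le2,\tag{15}$$
and symmetrically for $\Gamma'$. Define $Z$ as in Section 4.1, with $\Delta=\Gamma^T\Gamma+\Gamma'^T\Gamma'$. It is smooth, with derivatives of polynomial growth. Set
$$V_{ia,jb}=\partial_{x_i}\partial_{y_j}Z_{ab},\qquad X_{ia,b}=\partial_{x_i}Z_{ab},\qquad Y_{jb,a}=\partial_{y_j}Z_{ab},\qquad U=\mathbb EV-\theta W .$$
We claim that, with absolute constants,
$$UU^T,\ U^TU\in C\theta^4\mathcal A,\tag{16}$$
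$$\mathbb E_yVV^T,\ \mathbb E_yXX^T\in C\mathcal A\ \text{ for every }x,\qquad\mathbb E_xV^TV,\ \mathbb E_xYY^T\in C\mathcal A\ \text{ for every }y.\tag{17}$$

*Proof of (16).* Integration by parts gives $\mathbb EV_{ij}=\mathbb E\,x_iy_jZ$. Lemmas 1 and 2 then give $\|U\|_\square\le C\theta^2$. By symmetry it remains to bound $\|U\|_{[i]}$.

The derivative of $\mathsf T$ in the variable $x$ along a unit vector $u$ is
$$\mathsf T_u=\theta^2\big(\Gamma(u)^T\Gamma(x)+\Gamma(x)^T\Gamma(u)\big)-\mathrm i\theta\,\mathbf S(u,y).\tag{18}$$
By (15) and Lemma 1, $\mathbb E\|\mathsf T_u\|_{HS}^2\le C\theta^2$. The corresponding derivative of $\mathsf{TRT}$ is
$$\mathsf T_u-\mathsf R\mathsf T_u\mathsf R=\mathsf{TR}\mathsf T_u+\mathsf R\mathsf T_u\mathsf{RT}.$$
Let $p=\sum_jy_jp_j$ be matrix-valued, with $\sum_j\|p_j\|_{HS}^2=1$. Integration by parts and Lemma 1 give
$$\big|\mathbb E\langle u,x\rangle\langle p,\mathsf{TRT}\rangle\big|\le\big(\|\mathsf T^*p\|_{L^2}+\|p\mathsf T^*\|_{L^2}\big)\|\mathsf T_u\|_{L^2}\le C\theta^2,$$
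where matrices carry the Hilbert–Schmidt norm. Thus $\|U\|_{[i]}\le C\theta^2$.

*Proof of (17).* Put $D_i=A^{-1/2}(\partial_{x_i}\mathsf T)A^{-1/2}$, $D'_j=A^{-1/2}(\partial_{y_j}\mathsf T)A^{-1/2}$ and $D_u=\sum_iu_iD_i$. The matrices $\theta\Gamma A^{-1/2}$ and $\theta\Gamma'A^{-1/2}$ are contractions, and the blocks $\partial_{x_i}\mathbf S$ of $\Gamma'$ are symmetric. So (15) and (18) give, at every point,
$$\|(D_i)\|_{rc}\le3,\qquad\|(D'_j)\|_{rc}\le3,\qquad\|D_u\|_{HS}\le2\sqrt2+\|\mathbf S(u,y)\|_{HS}.\tag{19}$$
Differentiating $\mathsf R$ and using (3),
$$\partial_{x_i}\mathsf R=-A^{-1/2}\Omega D_i\Omega A^{-1/2},$$
$$\partial_{x_i}\partial_{y_j}\mathsf R=\mathrm i\theta\,\mathsf R\mathbf W_{ij}\mathsf R+A^{-1/2}\Omega\big(D_i\Omega D'_j+D'_j\Omega D_i\big)\Omega A^{-1/2}.$$
Each of the four arrangements of $(D_i\Omega D'_j)$ or $(D'_j\Omega D_i)$ is a product of three factors, each tensored with an identity: a block row or column of $(D_i)$, the matrix $\Omega$, and a block row or column of $(D'_j)$. So both tensors have $\square$-norm at most $9$. Moreover, $\sum_j\|D_u\Omega D'_j\|_{HS}^2$ and $\sum_j\|D'_j\Omega D_u\|_{HS}^2$ are at most $9\|D_u\|_{HS}^2$.

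Multiplying all blocks by fixed contractions, taking imaginary parts and passing to a corner increase none of these norms. Therefore $\|V\|_\square\le C$ and $\|(\partial_{x_i}Z)\|_{rc}\le C$ at every point. This bounds $VV^T$, $XX^T$ and their partial traces $\operatorname{tr}_1$. By (15) and (19), also
$$\mathbb E_y\sum_j\Big\|\sum_iu_iV_{ij}\Big\|_{HS}^2+\mathbb E_y\Big\|\sum_iu_i\partial_{x_i}Z\Big\|_{HS}^2\le C,$$
which bounds the averages of their partial traces $\operatorname{tr}_2$. This proves the first half of (17). The second half is symmetric.

**Step 6: interpolation.** Let $x',y'$ be independent copies of $x,y$. For $\alpha,\beta\in[0,1]$ put $x^\alpha=\alpha x+\sqrt{1-\alpha^2}\,x'$ and $y^\beta=\beta y+\sqrt{1-\beta^2}\,y'$. Given $x,x',y,y'$, let $g,g'$ be jointly Gaussian, each standard, with cross-covariance $Z(x,y)$. Then
$$(x,x',g)\text{ is independent of }(y,y'),\qquad(y,y',g')\text{ is independent of }(x,x').\tag{20}$$
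Define $\Psi(\alpha,\beta)=\mathbb E\langle F(x^\alpha,g),\tilde F(y^\beta,g')\rangle$.

First we bound its increments from above. By (8), $\Psi$ is within $C\epsilon$ of $\mathbb E\,\psi(\langle\sin v,\sin v'\rangle/2n)$, where $v,v'$ are the random arguments of $f$ in the definitions of $F$ and $\tilde F$. Passing from $\alpha=1$ to $\alpha=0$ changes only the first half of $\sin v$. The change has bounded, independent, centred coordinates, and by (20) it is independent of $v'$. Hence
$$|\Psi(1,\beta)-\Psi(0,\beta)|\le C\epsilon+Cn^{-1/2}\le C\epsilon.\tag{21}$$

For the lower bound we use Price's formula [17]. It states that the derivative of a Gaussian expectation with respect to the covariance of two distinct coordinates is the expectation of the mixed derivative in those coordinates. Apply it to the pairs $(x,x^\alpha)$ and $(y,y^\beta)$, and then, through the chain rule, to $(g,g')$. With $H=\mathcal HF(x^\alpha,g)$ and $\tilde H=\mathcal H\tilde F(y^\beta,g')$, we get for $0<\alpha,\beta<1$
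$$\partial_\alpha\partial_\beta\Psi=\mathbb E\langle V,H^T\tilde H\rangle+\mathbb E\sum_{a,b}\big\langle(\partial_{g_a}H)Xe_b,\ (\partial_{g'_b}\tilde H)Ye_a\big\rangle .\tag{22}$$

The first term of (22) equals
$$\langle\theta W+U,\bar H^T\bar H'\rangle+\mathbb E\langle V,(H-\bar H)^T\tilde H\rangle+\mathbb E\langle V,\bar H^T(\tilde H-\bar H')\rangle .$$
By (10), (14) and (16), the first summand is at least $(\theta/4-C\theta^2)h$. To the other two we apply (10) and Cauchy–Schwarz. By (20), we may average $(VV^T)^{1/2}$ over $y$ with $H$ fixed, and $(V^TV)^{1/2}$ over $x$ with $\tilde H$ fixed. The square root is operator concave, so (17) and (13) bound each of these two summands in absolute value by $C\eta^{1/4}h$.

For the second term of (22), note that $B\preceq B^{1/2}$ for $B\in\mathcal A$. So (20), (17) and (13) give
$$\mathbb E\sum_a\|(\partial_{g_a}H)X\|_{HS}^2=\mathbb E\operatorname{tr}\Big((\mathbb E_yXX^T)\sum_a\partial_{g_a}H^T\partial_{g_a}H\Big)\le C\sqrt\eta\,h .$$
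The same holds for $\tilde H$ and $Y$. By Cauchy–Schwarz, the second term is at most $C\sqrt\eta\,h$ in absolute value.

Altogether,
$$\partial_\alpha\partial_\beta\Psi\ge(\theta/4-C\theta^2-C\eta^{1/4})\,h .$$
Fix a small absolute $\theta$, and then a small absolute $\eta$, so that the right side is at least $ch$. Integrating over $[0,1]^2$ and using (21) gives $h\le C\epsilon$. By (12), $\sqrt{n/m}\le C\epsilon$. ∎

### 4.4 Proofs of the theorems

Fix any $\mathbf p\in I$. Recall that $\partial^{\mathbf p,\mathbf p}k(\mathbf x,\mathbf y)=\int\omega^{2\mathbf p}\cos\langle\omega,\mathbf x-\mathbf y\rangle\,\mathrm d\Lambda(\omega)$.

**Lower bound in Theorem 2.** The claim is trivial for bounded $d$. Otherwise choose $2n\ge d-r-1$ coordinates outside the support of $\mathbf p$. Place the points $u/\sqrt{2n}$, $u\in\{\pm1\}^{2n}$, in these coordinates. On such points, with $t=\langle u,u'\rangle/2n$,
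$$\partial^{\mathbf p,\mathbf p}k=\prod_l(2p_l-1)!!\int s^{|\mathbf p|}e^{-s}e^{st}\,\mathrm d\nu(s).$$
After division by its value at $t=1$, this function satisfies the assumptions of Proposition 2. Apply that proposition to the correspondingly rescaled map $\partial^{\mathbf p}\varphi$. ∎

For Theorem 1 we transfer kernels from a Boolean cube to $\mathbb R^d$ by Riesz products. Write $u_T=\prod_{l\in T}u_l$.

**Lemma 3.** *Let $K(u,u')=|\mathcal T|^{-1}\sum_{T\in\mathcal T}u_Tu'_T$ on $\{\pm1\}^N$, and let $B_1,\dots,B_N\ge2$ be integers. Suppose that*

- *$\beta_T:=\prod_{l\in T}(1-1/B_l)\ge1/4$ for every $T\in\mathcal T$, and*
- *$\{1,\dots,N\}$ splits into $d$ groups, in each of which $\prod_l(2B_l-1)\le R^{2/3}$.*

*If $R\ge Cd^3$, then some $k\in\mathcal K_d$ satisfies $m(k,I,R,\epsilon)\ge\dim_{C\epsilon}K$, where $C$ depends only on $r$.*

*Proof.* Let $L_j$ be the product of the numbers $2B_l-1$ over group $j$. For $l$ in that group, put $\lambda_l=\frac{2\pi}{L_j}\prod_{l'}(2B_{l'}-1)\,e_j$, where $l'$ runs over the earlier members of the group. By uniqueness of mixed-radix expansions, the sums $\sum_lh_l\lambda_l$ with integers $|h_l|<B_l$ define distinct characters of $\prod_j\mathbb Z_{L_j}$. Hence the product of Fejér kernels
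$$\prod_l\ \sum_{|h|<B_l}(1-|h|/B_l)\,u_l^h\,e^{\mathrm ih\langle\lambda_l,t\rangle}$$
is the density of a probability measure $\mu_u$ with respect to the uniform distribution on $t\in\prod_j\{0,\dots,L_j-1\}$. For $\lambda_T=\sum_{l\in T}\lambda_l\in[0,\pi)^d$ we have $\int e^{\pm\mathrm i\langle\lambda_T,t\rangle}\,\mathrm d\mu_u=\beta_Tu_T$.

Put $J=\lceil\sqrt d\rceil$, $\delta=4\pi J\sqrt{r+1}$ and $\omega_T=(\lambda_T+2\pi J\mathbf 1_{\operatorname{supp}\mathbf p})/\delta$. Then $\|\omega_T\|\le1$ and $c\le\omega_T^{2\mathbf p}\le1$. The points $\delta t$ have norm at most $CdR^{2/3}\le R$.

Let $\Lambda$ split the mass $\alpha\beta_T^{-2}\omega_T^{-2\mathbf p}/|\mathcal T|$ evenly between $\pm\omega_T$, where $\alpha\in[c,1]$ is the normalizing constant. Then
$$\iint\partial^{\mathbf p,\mathbf p}k(\delta t,\delta t')\,\mathrm d\mu_u(t)\,\mathrm d\mu_{u'}(t')=\alpha K(u,u').$$
So the map $u\mapsto\alpha^{-1/2}\int\partial^{\mathbf p}\varphi(\delta t)\,\mathrm d\mu_u(t)$ approximates $K$ to within $\epsilon/\alpha$. ∎

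**Lower bound in Theorem 1.** Let $n=d\lfloor\frac16\log_3R\rfloor$. Then $n\asymp D$, and $n$ is large because $R\ge C$. We can place $n$ variables with $B_l=2$ using at most a factor $R^{1/6}$ in each group.

Suppose first that $\epsilon\ge n^{-1/2}$. Let $\mathcal T$ consist of all pairs among $N=2\lfloor n/2\rfloor$ of these variables. Then $K$ is within $1/(N-1)$ of $(\langle u,u'\rangle/N)^2$. Lemma 3 and Proposition 2 give the lower bound $cn/\epsilon^2$.

Now suppose that $\epsilon<n^{-1/2}$, and let $s=\lfloor\sqrt{n/\ln(4n)}\rfloor$. The kernel of Proposition 1 has the form required in Lemma 3. Its variables are the $n$ signs $g_a$ and at most $s^2$ signs $(-1)^{q_{ll'}}$, and each monomial contains exactly one $g_a$. Give the signs $(-1)^{q_{ll'}}$ the parameter $B=2n$. Then $\beta_T\ge\frac12(1-\frac1{2n})^n\ge\frac14$.

Since $4n\le R^{1/2}$, the remaining factor $R^{1/2}$ in each group accommodates a total of $d\lfloor\ln R/(2\ln(4n))\rfloor\ge s^2$ such variables. So Lemma 3 applies. The assumed lower limit on $\epsilon$ gives $\epsilon\ge2^{-s/32}$. The other conditions of Proposition 1 hold at accuracy $C\epsilon$, because $\epsilon<n^{-1/2}$, $s^2/n\asymp1/\ln n$ and $n$ is large. Lemma 3 and Proposition 1 again give $cn/\epsilon^2$. ∎

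**Upper bounds.** These follow the approach of [19, 20]. We include the argument to track the dependence on $d$ and $I$. Let $\mathcal E$ be the supremum of the RFF error for one pair $(\mathbf p,\mathbf q)$, as $\mathbf x-\mathbf y$ ranges over a ball of radius $2$ with arbitrary centre. Symmetrization and the contraction principle [12, Theorem 4.12] give
$$\mathbb E\,\mathcal E\le\frac C{\sqrt m}\Big(\int|\omega^{\mathbf p+\mathbf q}|^2(1+\|\omega\|^2)\,\mathrm d\Lambda(\omega)\Big)^{1/2}.\tag{23}$$
There are at most $(d+1)^{2r}$ pairs.

In Theorem 1, the right side of (23) is at most $C/\sqrt m$, and changing one frequency changes $\mathcal E$ by at most $2/m$. Cover $\mathcal B_{2R}$ by $(3R)^d$ balls of radius $2$. McDiarmid's inequality and a union bound give error at most $C\sqrt{d\ln R/m}$ with probability at least $1/2$.

In Theorem 2, one ball suffices, and the right side of (23) is at most $C\sqrt{d/m}$. The $l$-th martingale difference of $\mathcal E$ is bounded by $(|\omega_l^{\mathbf p+\mathbf q}|+\int|\omega^{\mathbf p+\mathbf q}|\,\mathrm d\Lambda)/m$. Burkholder's inequality gives $\|\mathcal E-\mathbb E\,\mathcal E\|_{L^{4r+2}}\le C/\sqrt m$. The expected maximum over all pairs is therefore at most $C\sqrt{d/m}+C(d+1)^{2r/(4r+2)}/\sqrt m\le C\sqrt{d/m}$. Markov's inequality completes the proof. ∎
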